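# LAGRANGE MULTIPLIERS AND THE PRICE OF A CYCLIC ORDER IN THE RELAXED HYBRID STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic and simultaneous relaxed hybrid steepest descent methods for minimizing a smooth strongly convex function over $m$ closed convex sets given by their projections. We assume that the parameters vary slowly, that the solution is interior to the bounding set, and that a Lagrange multiplier exists. We prove that the rescaled projection steps converge strongly to a multiplier, which we identify. The objective error after the gradient step, divided by the step size, converges to an explicit constant. We then compare the cyclic constant with the equal-weight simultaneous one. For a prescribed order, the worst ratio is $2m/\pi^2+O(1)$. For affine sets, some order always has ratio at most $16\sqrt m$, and there are subspaces for which all $m!$ orders have ratio above $\sqrt m/120$.

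2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K10, 90C25.

*Key words and phrases.* Hybrid steepest descent, conjugate gradient direction, Lagrange multiplier, cyclic projections, simultaneous projections.

## 1. Introduction

Let $C_1,\dots,C_m$, $m\ge2$, and $X$ be closed convex subsets of a real Hilbert space $H$, and consider the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in X\cap C,\qquad C:=\bigcap_{i=1}^m C_i.\end{array}\tag{1.1}$$

The hybrid steepest descent method of Yamada [17] replaces the projection onto $C$ by a nonexpansive operator $T$ with $\operatorname{Fix}(T)=C$. Iiduka and Yamada [9] added a conjugate gradient direction. Nimana, Paeko and Petrot [11] then introduced the relaxed iteration

$$\begin{aligned}z_n&=x_n+\mu\alpha_nd_n,\\ x_{n+1}&=P_X\big((1-\lambda_n)x_n+\lambda_nTz_n\big),\\ d_{n+1}&=-\nabla f(x_{n+1})+\beta_{n+1}d_n,\end{aligned}\tag{1.2}$$

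with $d_1=-\nabla f(x_1)$. For several constraints they offer a cyclic version, in which $T$ is a composition, and a simultaneous version, in which $T$ is an average. The same convergence statement is given for both. This invites a question: *which version is more accurate, and can a good order of the constraints always make the cyclic version competitive?*

The cyclic version needs the composition to have only common fixed points. This can fail for general nonexpansive operators, as $T_1=T_2=-I$ shows, so [11, Corollary 4.1] requires an extra hypothesis. We work with the projections $P_i:=P_{C_i}$, for which it holds.

Barros, Guigues, Behling and Santos [4] obtained rates for Halpern iterations with such operators under Hölder error bounds. Upper bounds alone, however, do not rank two methods on a given problem. For iterations without an outer objective, worst-case rates and the effect of the order are studied in [12, 13, 15] and, in the language of Gibbs samplers, in [7]. A worst-case contraction factor can miss the benefit of ordering, since the direct sum of all relabellings of one bad example is bad in every order. Andrieu [3] compared the asymptotic variances of systematic and random scans of two kernels; this is the closest counterpart we know of our linear case with $m=2$. Convergence of multiplier estimates is familiar for penalty methods [2], which the simultaneous version resembles.

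We answer the question under the following assumptions:

- (A1) $f:H\to\mathbb R$ is $\alpha$-strongly convex and has an $L$-Lipschitz gradient.
- (A2) $X$ is bounded and $X\cap C\neq\emptyset$.
- (A3) The solution $x^*$ of (1.1) lies in the interior of $X$.

In Section 3 we show, for slowly varying parameters, that each version selects a Lagrange multiplier whenever one exists, and that

$$f(x^*)-f(z_n)=(e+o(1))\,\mu\alpha_n$$

with a constant $e$ determined by that multiplier. No error bound is assumed. In Section 4 we compare the cyclic constants with the equal-weight simultaneous constant. For a prescribed order we find the exact worst ratio, which grows linearly in $m$. For affine sets and the best order, the worst ratio has the order of magnitude $\sqrt m$.

## 2. Preliminaries

We use the following standard facts; see [5]. The normal cone operator $N_{C_i}$ is monotone, and its values on $C_i$ are closed convex cones. Its graph is sequentially closed under strong convergence of the points and weak convergence of the normals. Moreover $z-P_iz\in N_{C_i}(P_iz)$. Any composition of $P_1,\dots,P_m$, and any average of them with positive weights, is nonexpansive with fixed point set $C$.

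We give $H^m$ the product inner product and write $\Sigma u:=\sum_iu_i$. A real $m\times m$ matrix $A$ acts on $H^m$ by $(Au)_i=\sum_jA_{ij}u_j$. Let $\mathbf 1\in\mathbb R^m$ be the vector of ones, $J:=\mathbf 1\mathbf 1^\top$ and $Q:=I-J/m$. For a permutation $\sigma$, define the skew matrix

$$(K_\sigma)_{ij}:=\operatorname{sgn}\big(\sigma^{-1}(i)-\sigma^{-1}(j)\big).$$

Put $g:=\nabla f(x^*)$. The set of *Lagrange multipliers* is the closed convex set

$$\Lambda:=\{w\in H^m:\ w_i\in N_{C_i}(x^*)\text{ for all }i,\ \Sigma w=-g\}.$$

It is nonempty, for example, if the sets $C_i$ are polyhedral or if $C$ has an interior point.

We impose two conditions on the parameters:

- (C1) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\beta_n\to0$ and $0<\liminf\lambda_n\le\limsup\lambda_n<1$.
- (C2) $\alpha_{n+1}-\alpha_n=o(\alpha_n^2)$ and $\beta_{n+1}-\beta_n=o(\alpha_n)$.

The first part of (C2) goes back to Lions [10]. The choices $\alpha_n=n^{-p}$ with $0<p<1$, and $\beta_n=0$ or $\beta_n=n^{-q}$ with $q>0$, are admissible.

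**Proposition 2.1** ([11, Theorem 3.2])**.** *Assume (A1), (A2) and (C1), where $\mu\in(0,2\alpha/L^2)$, $\alpha_n\in(0,1]$, $\beta_n\ge0$ and $\lambda_n\in(0,1)$. If $T$ is nonexpansive and $\operatorname{Fix}(T)=C$, then the iterates (1.2) satisfy $x_n\to x^*$.*

**Proposition 2.2** ([14])**.** *Let $A$ be a bounded linear operator on a Hilbert space with $\langle u,Au\rangle\ge c\|u\|^2$ for some $c>0$ and all $u$. Every nonempty closed convex set $D$ contains exactly one $v$ such that $\langle w-v,Av\rangle\ge0$ for all $w\in D$.*

**Proposition 2.3** ([16, Lemma 2.5])**.** *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$, where $\gamma_n\in(0,1]$ and $\sum_n\gamma_n=\infty$. Then $a_n\to0$.*

**Proposition 2.4** ([6])**.** *Every $\xi\in\mathbb R^m$ satisfies $\sum_{i=2}^m(\xi_i-\xi_{i-1})^2\ge4\sin^2(\frac{\pi}{2m})\|Q\xi\|^2$, and the constant is sharp.*

## 3. The method and its multipliers

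We record the two versions of (1.2) together with their projection steps.

---

**Algorithm 1: Relaxed hybrid steepest descent method with recorded corrections**

**Initialization:** Take $x_1\in H$, parameters as in Proposition 2.1, and $d_1=-\nabla f(x_1)$. Fix either an order $\sigma$ or positive weights $\omega_i$ with sum $1$.

**Step 1:** Put $z_n=x_n+\mu\alpha_nd_n$ and compute $c_n\in H^m$ as follows.

- *Cyclic version.* Starting from $z_n$, apply $P_{\sigma(1)},\dots,P_{\sigma(m)}$ in turn. Let $c_{n,i}$ be the input of $P_i$ minus its output.
- *Simultaneous version.* Let $c_{n,i}=\omega_i(z_n-P_iz_n)$.

**Step 2:** Put $Tz_n=z_n-\Sigma c_n$, obtain $x_{n+1}$ and $d_{n+1}$ from (1.2), and return to Step 1.

---

**Remark 3.1.** Set $A=\frac12(I+J+K_\sigma)$ in the cyclic version and $A=\operatorname{diag}(1/\omega_i)$ in the simultaneous version. In both, the output $y_{n,i}$ of $P_i$ satisfies

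$$y_{n,i}=z_n-(Ac_n)_i,\qquad c_{n,i}\in N_{C_i}(y_{n,i}).\tag{3.1}$$

We also have

$$2\langle u,Au\rangle\ge\|u\|^2+\|\Sigma u\|^2\qquad(u\in H^m).\tag{3.2}$$

This is an equality in the cyclic version and follows from the Cauchy–Schwarz inequality in the other. A similar splitting into half the identity and a skew operator is used in [1] for cycles of inconsistent feasibility problems.

**Theorem 3.2.** *Assume (A1)–(A3), (C1) and (C2). If $\Lambda=\emptyset$, then $\|c_n\|/\alpha_n\to\infty$. Otherwise, let $v^*$ be the unique element of $\Lambda$ with*

$$\langle w-v^*,Av^*\rangle\ge0\qquad\text{for all }w\in\Lambda,\tag{3.3}$$

*and put $e:=\langle v^*,Av^*\rangle$. Then:*

(i) *$c_n/(\mu\alpha_n)\to v^*$ strongly;*

(ii) *$\|x_n-x^*\|=o(\sqrt{\alpha_n})$, and $\operatorname{dist}(x_n,C_i)=O(\alpha_n)$ for every $i$;*

(iii) *$\dfrac{f(x^*)-f(z_n)}{\mu\alpha_n}\to e$ and $\dfrac{f(x^*)-f(x_n)}{\mu\alpha_n}\to e-\|g\|^2$.*

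*Proof.* Throughout, $n$ is large and $M$ denotes constants independent of $n$. By Proposition 2.1, $x_n\to x^*$. Since $\beta_n\to0$, the sequence $(d_n)$ is bounded. Hence $z_n$, $Tz_n$ and all $y_{n,i}$ tend to $x^*$. By (A3), the projection $P_X$ is eventually inactive, so

$$x_{n+1}=x_n+\lambda_nr_n,\qquad r_n:=Tz_n-x_n.$$

We first normalize the direction. Let $\ell_1=1$ and $\ell_{n+1}=1+\beta_{n+1}\ell_n$, so that $\ell_n\to1$. The identity

$$\ell_{n+1}-\ell_n=\beta_{n+1}(\ell_n-\ell_{n-1})+(\beta_{n+1}-\beta_n)\ell_{n-1}$$

and (C2) give $\ell_{n+1}-\ell_n=o(\alpha_n)$. Define

$$\varepsilon_n:=\mu\alpha_n\ell_n,\qquad p_n:=d_n/\ell_n,\qquad v_n:=c_n/\varepsilon_n,\qquad h_n:=p_n+\nabla f(x_n).$$

Then $\delta_n:=\varepsilon_{n+1}-\varepsilon_n=o(\varepsilon_n^2)$, $z_n=x_n+\varepsilon_np_n$ and $r_n=\varepsilon_n(p_n-\Sigma v_n)$. The recursion for $d_n$ becomes

$$h_{n+1}=(1-1/\ell_{n+1})\big(h_n+\nabla f(x_{n+1})-\nabla f(x_n)\big),$$

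and therefore

$$\|h_{n+1}\|\le o(1)\,(\|h_n\|+\|r_n\|).\tag{3.4}$$

**Part I: a recursion for the residual.** Put

$$a_n:=z_{n+1}-z_n-\delta_np_n=x_{n+1}-x_n+\varepsilon_{n+1}(p_{n+1}-p_n).$$

The map $I-\varepsilon_{n+1}\nabla f$ has Lipschitz constant at most $1-\alpha\varepsilon_n/2$. Using $p_n=h_n-\nabla f(x_n)$ and (3.4), we obtain

$$\|a_n\|\le(1-\alpha\varepsilon_n/4)\lambda_n\|r_n\|+2\varepsilon_n\|h_n\|.\tag{3.5}$$

We estimate

$$r_{n+1}=(1-\lambda_n)r_n+(Tz_{n+1}-Tz_n)\tag{3.6}$$

in two ways. First, nonexpansiveness gives

$$\|Tz_{n+1}-Tz_n\|\le\|a_n\|+M|\delta_n|.\tag{3.7}$$

Second, let $q:=\varepsilon_{n+1}(v_{n+1}-v_n)$, so that $c_{n+1}-c_n=q+\delta_nv_n$. Since $v_{n,i}\in N_{C_i}(y_{n,i})$, monotonicity and (3.1) yield

$$0\le\sum_i\langle q_i,y_{n+1,i}-y_{n,i}\rangle=\langle\Sigma q,a_n+\delta_np_n\rangle-\langle q,Aq+\delta_nAv_n\rangle.$$

Together with (3.2), this gives

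$$\begin{aligned}\|a_n-\Sigma q\|^2&\le\|a_n\|^2-\|q\|^2+M|\delta_n|(1+\|v_n\|)\|q\|\\&\le\|a_n\|^2+M\delta_n^2(1+\|v_n\|^2).\end{aligned}\tag{3.8}$$

Also $Tz_{n+1}-Tz_n=a_n-\Sigma q+(\delta_n/\varepsilon_n)r_n$, so (3.6) reads

$$r_{n+1}=\big(1-\lambda_n+o(\varepsilon_n)\big)r_n+(a_n-\Sigma q).\tag{3.9}$$

We now use the inequality $\|x+y\|^2\le\|x\|^2/(1-\theta)+\|y\|^2/\theta$. Apply it with $\theta=\lambda_n$ to (3.6) and to (3.9), and insert (3.7) and (3.8), respectively. Then insert (3.5) and apply it again with $\theta=\alpha\varepsilon_n/4$. We obtain constants $\eta,M_1>0$ such that

$$\|r_{n+1}\|^2\le(1-2\eta\varepsilon_n)\|r_n\|^2+M_1\varepsilon_n\|h_n\|^2+M\delta_n^2\min\{\varepsilon_n^{-1},1+\|v_n\|^2\}.$$

By (3.4), the quantity $\psi_n:=\|r_n\|^2+2M_1\varepsilon_n\|h_n\|^2$ therefore satisfies

$$\psi_{n+1}\le(1-\eta\varepsilon_n)\psi_n+o(\varepsilon_n^4)\min\{\varepsilon_n^{-1},1+\|v_n\|^2\}.\tag{3.10}$$

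**Part II: weak cluster points.** Take the first entry of the minimum and divide by $\varepsilon_{n+1}^2$. Since $\varepsilon_n/\varepsilon_{n+1}=1+o(\varepsilon_n)$, Proposition 2.3 gives $\psi_n=o(\varepsilon_n^2)$. Set

$$k_n:=\Sigma v_n+\nabla f(z_n)=\nabla f(z_n)-\nabla f(x_n)+h_n-r_n/\varepsilon_n.$$

Then

$$\|k_n\|^2\le M(\varepsilon_n^2+\psi_n/\varepsilon_n^2)\to0,\tag{3.11}$$

so $\Sigma v_n\to-g$. As $y_{n,i}\to x^*$, the weak limit of any weakly convergent subsequence of $(v_n)$ belongs to $\Lambda$. If $\Lambda=\emptyset$, then $(v_n)$ has no bounded subsequence, which proves the first assertion.

**Part III: the limit.** Let $w\in\Lambda$ and $\zeta_n:=z_n-x^*$. Monotonicity and strong convexity give

$$\varepsilon_n\langle v_n-w,Av_n\rangle\le\langle\Sigma v_n+g,\zeta_n\rangle\le\langle k_n,\zeta_n\rangle-\alpha\|\zeta_n\|^2.\tag{3.12}$$

By (3.11), it follows that

$$\langle v_n-w,Av_n\rangle+\frac{\alpha\|\zeta_n\|^2}{2\varepsilon_n}\le\frac{\|k_n\|^2}{2\alpha\varepsilon_n}\le M\Big(\varepsilon_n+\frac{\psi_n}{\varepsilon_n^3}\Big).\tag{3.13}$$

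In view of (3.2), we get $\|v_n\|^2\le M(1+\psi_n/\varepsilon_n^3)$. The second entry of the minimum in (3.10) now gives

$$\psi_{n+1}\le(1-\eta\varepsilon_n/2)\psi_n+o(\varepsilon_n^4).$$

Hence $\psi_n=o(\varepsilon_n^3)$ by Proposition 2.3. Thus $(v_n)$ is bounded and $\|k_n\|^2=o(\varepsilon_n)$.

Taking $w=v^*$ in (3.13), we find

$$\tfrac12\|v_n-v^*\|^2+\frac{\alpha\|\zeta_n\|^2}{2\varepsilon_n}\le o(1)-\langle v_n-v^*,Av^*\rangle.$$

By Part II and (3.3), the upper limit of the right side is at most $0$. So $v_n\to v^*$ and $\|\zeta_n\|^2=o(\varepsilon_n)$. Together with (3.1), this proves (i) and (ii).

Finally, $\langle v_i^*,y_{n,i}-x^*\rangle\le0\le\langle v_{n,i},y_{n,i}-x^*\rangle$. Summing over $i$ and using the second inequality in (3.12), we obtain

$$\varepsilon_n\langle v_n,Av_n\rangle-o(\varepsilon_n)\le-\langle g,\zeta_n\rangle\le\varepsilon_n\langle v^*,Av_n\rangle.$$

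Since $f(z_n)-f(x^*)=\langle g,\zeta_n\rangle+O(\|\zeta_n\|^2)$ and $f(x_n)-f(z_n)=\varepsilon_n\|g\|^2+o(\varepsilon_n)$, assertion (iii) follows. □

**Remark 3.3.** (i) The simultaneous version selects the minimizer of $\sum_i\|w_i\|^2/\omega_i$ over $\Lambda$. The cyclic selection depends on the order: for $m=2$, it minimizes $\|w_{\sigma(2)}\|$. Neither selection depends on $(\lambda_n)$ or $(\beta_n)$.

(ii) Convexity and the optimality of $x^*$ give $f(x^*)-f(z_n)\le\|g\|\operatorname{dist}(z_n,C)$. So a large $e$ also forces a large constraint violation.

(iii) We compare the methods at $z_n$, because $e>0$ whenever $g\ne0$. At $x_n$, all the constants are shifted by the same amount $\|g\|^2$.

## 4. Some comparisons

In this section we assume that $\Lambda\neq\emptyset$ and $g\ne0$, and we take $\omega_i=1/m$. Let $w$ be the element of least norm in $\Lambda$, and let $v^\sigma$ be the multiplier selected by the order $\sigma$. The simultaneous and cyclic constants are

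$$e_0=m\|w\|^2\ge\|g\|^2,\qquad e_\sigma=\tfrac12\big(\|v^\sigma\|^2+\|g\|^2\big).$$

If the sets $C_i$ are affine, then $\Lambda=w+U$ for a closed subspace $U\subset\ker\Sigma$ with $w\perp U$. In that case $v^\sigma=w+u^\sigma$, where $u^\sigma\in U$ is determined by

$$\langle y,(I+K_\sigma)(w+u^\sigma)\rangle=0\qquad\text{for all }y\in U,\tag{4.1}$$

and

$$e_0=m\|w\|^2,\qquad e_\sigma=\tfrac12\big(\|w\|^2+\|u^\sigma\|^2+\|\Sigma w\|^2\big).\tag{4.2}$$

All our examples come from the next lemma, which allows us to prescribe $w$ and $U$ freely.

**Lemma 4.1.** *Let $E$ be a Euclidean space, let $U\subset E^m$ be a subspace of $\ker\Sigma$, and let $0\ne w\perp U$. There are problems (1.1) indexed by $t>0$, with linear subspaces $C_i$ of a Euclidean space and $f(x)=\frac12\|x+g\|^2$, that satisfy the standing assumptions and have the following property. As $t\to0$, their constants $e_0$ and $e_\sigma$ tend to the values given by (4.1) and (4.2), for every $\sigma$, and $\|g\|\to\|\Sigma w\|$.*

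*Proof.* Let $\Pi$ be the projection of $E^m$ onto $U^\perp$, and let $\iota_i:E\to E^m$ be the $i$th inclusion. In $H=E\oplus E^m$, let $X$ be the unit ball and put

$$N_i=\{(\xi,t\Pi\iota_i\xi):\xi\in E\},\qquad C_i=N_i^\perp,\qquad g=-(\Sigma w,tw).$$

For $\xi\in E^m$, the vectors $(\xi_i,t\Pi\iota_i\xi_i)$ add up to $(\Sigma\xi,t\Pi\xi)$. This equals $-g$ exactly when $\xi\in w+U$. In particular $g\perp C$, so $x^*=0$ and $\nabla f(x^*)=g$.

Thus $\Lambda$ is parametrized by $w+U$. In these coordinates, each form $\langle\cdot,A\cdot\rangle$ differs by $O(t^2)$ from the corresponding coercive form on $E^m$. Condition (3.3) is a finite linear system, so its solution and the value $e$ converge as claimed. □

We begin with a prescribed order. Write $K=K_{\mathrm{id}}$ and $B=I+J+K^\top QK$.

**Theorem 4.2.** *For arbitrary closed convex sets $C_i$, the following hold.*

(i) *Every order satisfies $e_\sigma\le\kappa_me_0$, where $\kappa_m:=\lambda_{\max}(B)/(2m)$. This constant is the best possible, even for subspaces. Moreover $\kappa_2=1$, $\kappa_m>1$ for $m\ge3$, and $\kappa_m=2m/\pi^2+O(1)$.*

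(ii) *The average over all orders satisfies*

$$\frac1{m!}\sum_\sigma e_\sigma\le\frac{m+1}{6m}\big(e_0+(m+1)\|g\|^2\big).$$

*There is a family of problems with subspace constraints along which $\|g\|^2/e_0\to0$ and $e_\sigma/e_0\to(m+1)/(6m)$ for every $\sigma$.*

*Proof.* Put $u=v^\sigma-w$. Since $\Sigma u=0$, condition (3.3) gives $\|u\|^2+\langle u,w\rangle+\langle u,QK_\sigma w\rangle\le0$. Consequently,

$$\|v^\sigma\|^2\le\|w\|^2-\|u\|^2-2\langle u,QK_\sigma w\rangle\le\|w\|^2+\|QK_\sigma w\|^2.$$

That is,

$$2e_\sigma\le\langle w,B_\sigma w\rangle,\qquad B_\sigma:=I+J+K_\sigma^\top QK_\sigma.\tag{4.3}$$

(i) The matrix $B_\sigma$ is obtained from $B$ by relabelling, so (4.3) gives the inequality.

Reversal of the coordinates changes $K$ into $-K$ and commutes with $B$. Hence $B$ has a leading eigenvector $w\in\mathbb R^m$ that is even or odd under reversal, and for it $\langle w,QKw\rangle=0$. Take $E=\mathbb R$ and $U=\operatorname{span}\{QKw\}$. Then $u^{\mathrm{id}}=-QKw$ solves (4.1), and (4.3) is an equality. Lemma 4.1 proves sharpness.

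For $m=2$ we have $B=I+\frac32J$, so $\kappa_2=1$. In general $(K\mathbf 1)_i=2i-m-1$, whence

$$\|K\mathbf 1\|^2=\frac{m^3-m}{3},\qquad\frac{\langle\mathbf 1,B\mathbf 1\rangle}{m}=\frac{(m+1)(m+2)}3.\tag{4.4}$$

The last number exceeds $2m$ when $m\ge3$. Finally, if $\xi$ is the vector of partial sums of $w\in\mathbb R^m$, then $QKw=2Q\xi-Qw$. Proposition 2.4 gives $\|QK\|=2m/\pi+O(1)$, and so $\lambda_{\max}(B)=4m^2/\pi^2+O(m)$.

(ii) Put $\bar K_\sigma:=QK_\sigma Q$. Its squared Frobenius norm is

$$k^2:=m(m-1)-\frac2m\|K\mathbf 1\|^2=\frac{(m-1)(m-2)}3.\tag{4.5}$$

The average of the matrices $B_\sigma$ commutes with all permutations. It therefore acts as $(m+1)(m+2)/3$ on $\mathbf 1$ and as $1+k^2/(m-1)=(m+1)/3$ on $\mathbf 1^\perp$. Since $\|Qw\|^2=\|w\|^2-\|g\|^2/m$, averaging (4.3) gives the bound.

For the example, take $E=\mathbb R^m$ and view the components of an element of $E^m$ as the rows of a matrix. Let $w=Q$, and let $U$ consist of the skew matrices with zero row and column sums. The matrix $Q(I+K_\sigma)(Q-\bar K_\sigma)=Q-\bar K_\sigma^2$ is symmetric, so $u^\sigma=-\bar K_\sigma$ solves (4.1). Thus $\Sigma w=0$, $e_0=m(m-1)$ and $e_\sigma=(m^2-1)/6$. Lemma 4.1 completes the proof. □

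So when the multipliers are large enough compared with $g$, some order beats the simultaneous version. The next theorem shows that this fails in general, by a factor that grows with $m$.

**Theorem 4.3.** *For every $m\ge3$ there is a problem (1.1), with linear subspaces $C_i$ of a Euclidean space and $f(x)=\frac12\|x+g\|^2$, such that*

$$e_\sigma>\frac{\sqrt m}{120}\,e_0\qquad\text{for every order }\sigma.$$

*Proof.* Let $V=\mathbf 1^\perp\subset\mathbb R^m$. Identify $V\otimes V$ with the matrices that have zero row and column sums, and let $\mathcal S$ be the subspace of skew ones. Take $E=\mathbb R\oplus V^{\otimes2}\oplus V^{\otimes2}$. In $E^m=\mathbb R^m\otimes E$ we have

$$\ker\Sigma=V\oplus V^{\otimes3}\oplus V^{\otimes3},$$

and $m\times m$ matrices act on the first tensor factor.

Let $w=(\mathbf 1,0,0)$. For numbers $a,b>0$ to be chosen, let $U$ be spanned by the vectors

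$$(\varphi,\ aQ\otimes\varphi,\ 0)\quad\text{and}\quad(0,\ D\otimes\chi,\ b\,\chi\otimes D),\qquad\varphi,\chi\in V,\ D\in\mathcal S.\tag{4.6}$$

Then $U\subset\ker\Sigma$ and $w\perp U$.

Fix $\sigma$ and write $\bar K=\bar K_\sigma\in\mathcal S$. We look for the solution of (4.1) in the form

$$u=(\varphi,\ aQ\otimes\varphi+\bar K\otimes\chi,\ b\,\chi\otimes\bar K).$$

The three components of $Q(I+K_\sigma)(w+u)$ are

$$(I+\bar K)\varphi+K_\sigma\mathbf 1,\qquad a(Q+\bar K)\otimes\varphi+(\bar K+\bar K^2)\otimes\chi,\qquad b\,(I+\bar K)\chi\otimes\bar K.$$

The matrices $Q$ and $\bar K^2$ are orthogonal to $\mathcal S$. Also $\langle Q,Q\rangle=m-1$ and $\langle Q,\bar K^2\rangle=-k^2$, with $k$ as in (4.5). Testing against (4.6), we see that (4.1) holds provided

$$\big(1+a^2(m-1)+\bar K\big)\varphi-ak^2\chi=-K_\sigma\mathbf 1,\qquad a\varphi+\big(1+b^2+b^2\bar K\big)\chi=0.$$

Eliminating $\chi$ gives $Z(\bar K)\varphi=-K_\sigma\mathbf 1$ on $V$, where

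$$Z(\zeta)=1+a^2(m-1)+\zeta+\frac{a^2k^2}{1+b^2+b^2\zeta}.$$

On the imaginary axis $\operatorname{Re}Z\ge1$. So the system is solvable, and $u=u^\sigma$. Taking $y=u$ in (4.1), we obtain

$$\|u^\sigma\|^2=-\langle\varphi,K_\sigma\mathbf 1\rangle=\langle Z(\bar K)^{-1}K_\sigma\mathbf 1,K_\sigma\mathbf 1\rangle.$$

The right side is unchanged by relabelling, so we may compute it for $\sigma=\mathrm{id}$. The vectors $\xi^l=m^{-1/2}(\exp(2\pi\mathrm ilj/m))_{j=1}^m$, $1\le l<m$, form an orthonormal basis of the complexification of $V$. From $(K\xi)_j-(K\xi)_{j-1}=\xi_j+\xi_{j-1}$ and $(K\mathbf 1)_j=2j-m-1$ we get

$$\bar K\xi^l=-\mathrm i\cot(\pi l/m)\,\xi^l,\qquad|\langle K\mathbf 1,\xi^l\rangle|^2=\frac m{\sin^2(\pi l/m)}.$$

Every mode contributes a positive real part. Keeping only $l=1$ and $l=m-1$, and writing $\rho=\cot(\pi/m)$, we find

$$\|u^\sigma\|^2\ge\frac{2m^3}{\pi^2}\operatorname{Re}\frac1{Z(\mathrm i\rho)}.$$

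We now choose $a$ and $b$, independently of $\sigma$, so that $Z(\mathrm i\rho)$ is real:

$$b^2=m^{-1/2},\qquad a^2k^2b^2=(1+b^2)^2+b^4\rho^2.$$

Then $Z(\mathrm i\rho)=2+\sqrt m+a^2(m-1)$. For $m\ge3$ we have $(1+b^2)^2+b^4\rho^2\le\frac52+m/\pi^2\le m$. Hence $a^2(m-1)\le3m^{3/2}/(m-2)\le9\sqrt m$, and $Z(\mathrm i\rho)\le12\sqrt m$. Since $e_0=m^2$ in (4.2), it follows that

$$\frac{e_\sigma}{e_0}\ge\frac{\|u^\sigma\|^2}{2m^2}\ge\frac{\sqrt m}{12\pi^2}>\frac{\sqrt m}{120}$$

for every $\sigma$. Lemma 4.1 with a small $t$ gives the required problem. □

For affine constraints, the growth in Theorem 4.3 is the largest possible. The proof tests (4.1) against a vector built from the first-order part of the Hoeffding decomposition [8] of $u^\sigma$.

**Theorem 4.4.** *If $C_1,\dots,C_m$ are closed affine subspaces, then*

$$\min_\sigma e_\sigma\le\frac1{m!}\sum_\sigma e_\sigma\le16\sqrt m\,e_0.$$

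*Proof.* By homogeneity of (4.1) and (4.2), we may assume $e_0=m\|w\|^2=1$. Then $\|g\|\le1$. Let $t_1,\dots,t_m$ be independent and uniform on $[0,1]$, and let $\sigma$ list the indices by increasing $t_i$. This order is uniformly distributed, and $(K_\sigma)_{jk}=\operatorname{sgn}(t_j-t_k)$. Write $u=u^\sigma$, $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$ and $N=\|u\|_2$.

Let $s$ be the odd $1$-periodic function with $s(\tau)=1-2\tau$ on $(0,1)$. Its Fourier coefficients are $\hat s(0)=0$ and $\hat s(l)=1/(\pi\mathrm il)$ for $l\ne0$, so $\sum_l|\hat s(l)|^2=1/3$. The skew matrix $S=(s(t_j-t_k))_{jk}$ satisfies $(K_\sigma)_{jk}=S_{jk}+2(t_j-t_k)$ almost surely. Hence (4.1) becomes

$$\langle y,Su\rangle=-\langle y,u\rangle-\langle y,Sw\rangle+\Big\langle\sum_j(2t_j-1)y_j,\ g\Big\rangle\qquad(y\in U).\tag{4.7}$$

By independence, $\|Sw\|_2^2=(m-1)\|w\|^2/3\le1$. Taking $y=u$ in (4.7), we get

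$$N^2\le N+\|\Theta\|,\qquad\Theta:=\mathbb E\sum_j(2t_j-1)u_j.\tag{4.8}$$

It remains to estimate $\Theta$.

**Part I: the test vector.** Put $a^i(\tau)=\mathbb E[u\mid t_i=\tau]-\mathbb Eu\in U$. Bessel's inequality gives $\sum_i\int_0^1\|a^i\|^2\le N^2$. With subscripts denoting components in $H^m$, define

$$\varphi=\sum_ia^i_i,\qquad\Phi(\tau)=\int_0^\tau\varphi,\qquad\bar\Phi=\int_0^1\Phi.$$

Then $\Phi(0)=\Phi(1)=0$ and $\Theta=\int_0^1(2\tau-1)\varphi(\tau)\,d\tau=-2\bar\Phi$.

Let $b^i(\tau)$ be $(2\tau-1)a^i(\tau)+\int_0^\tau a^i$ minus its mean over $[0,1]$. Set

$$y=\sum_ib^i(t_i)\in U,\qquad\gamma=\sum_ib^i_i.$$

Then $\|y\|_2^2=\sum_i\int_0^1\|b^i\|^2\le4N^2$, and $\gamma(\tau)$ differs from $(2\tau-1)\varphi(\tau)+\Phi(\tau)$ by a constant.

**Part II: the action of $S$ on $y$.** With $*$ denoting periodic convolution, we claim that

$$(Sy)_k=(s*\gamma)(t_k)+R_k,\qquad\|R\|_2\le2\sqrt m\,\|y\|_2.\tag{4.9}$$

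Let $b_{ijn}$, $n\ne0$, be the Fourier coefficients of $b^i_j$, so that $\sum_{i,j,n}\|b_{ijn}\|^2=\|y\|_2^2$. For fixed $k$,

$$(Sy)_k=\sum_{j\ne k}\sum_i\sum_{l,n\ne0}\hat s(l)\,b_{ijn}\exp\big(2\pi\mathrm i(lt_k-lt_j+nt_i)\big).$$

The terms with $i=j$ and $l=n$ add up to $(s*(\gamma-b^k_k))(t_k)$.

Among the remaining terms, each frequency $\nu\in\mathbb Z^m$ occurs at most twice. Indeed, $n$ is the sum of the coordinates of $\nu$. The support of $\nu$ outside $k$ is $\{j\}$ if $i\in\{j,k\}$, and it is $\{i,j\}$ otherwise. In either case there are at most two choices of $(i,j)$, and each determines $l$.

So the sum of the remaining terms has mean square at most $\frac23\|y\|_2^2$. We sum over $k$ and use $\sum_k\int_0^1\|s*b^k_k\|^2\le\|y\|_2^2$. This gives $\|R\|_2\le(\sqrt{2m/3}+1)\|y\|_2$, which proves (4.9).

**Part III: the estimate of $\Theta$.** The function $s*\gamma$ has mean zero, $s$ is odd, and $s*\varphi=2(\Phi-\bar\Phi)$. Since $S$ is skew, (4.9) and integration by parts give

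$$\begin{aligned}\mathbb E\langle y,Su\rangle+\mathbb E\langle R,u\rangle&=-\int_0^1\langle s*\gamma,\varphi\rangle=2\int_0^1\langle\gamma,\Phi-\bar\Phi\rangle\\&=\int_0^1(2\tau-1)\frac d{d\tau}\|\Phi-\bar\Phi\|^2\,d\tau+2\int_0^1\|\Phi-\bar\Phi\|^2\\&=2\|\bar\Phi\|^2=\tfrac12\|\Theta\|^2.\end{aligned}$$

On the other hand, (4.7) gives $\mathbb E\langle y,Su\rangle\le\|y\|_2(N+1+\sqrt m)$. If $N\ge1$, we conclude that

$$\tfrac12\|\Theta\|^2\le2N\big(N+1+\sqrt m+2\sqrt m\,N\big)\le10\sqrt m\,N^2.$$

Then (4.8) yields $N\le1+\sqrt{20}\,m^{1/4}$. Thus $N^2\le30\sqrt m$, and this also holds if $N<1$. By (4.2),

$$\mathbb E\,e_\sigma=\tfrac12\big(\|w\|^2+N^2+\|g\|^2\big)\le16\sqrt m.\qquad\square$$

The last two theorems can be restated as an inequality for products of projections.

**Corollary 4.5.** *Let $P_1,\dots,P_m$ be orthogonal projections of a Euclidean space whose ranges intersect in $\{0\}$. Then every vector $g$ satisfies*

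$$\frac1{m!}\sum_\sigma\big\langle g,(I-P_{\sigma(m)}\cdots P_{\sigma(1)})^{-1}g\big\rangle\le16\sqrt m\,\Big\langle g,\Big(I-\frac1m\sum_iP_i\Big)^{-1}g\Big\rangle.$$

*For $m\ge3$, the factor $16\sqrt m$ cannot be replaced by $\sqrt m/120$, even if the average is replaced by the minimum.*

*Proof.* Let $C_i$ be the range of $P_i$ and take $f(x)=\frac12\|x+g\|^2$. In either version, $I-T$ is invertible. Let $v$ be the corrections of Step 1 computed at $z=-(I-T)^{-1}g$. Then $v_i\in C_i^\perp$, $\Sigma v=-g$ and $z-(Av)_i\in C_i$. Hence $v$ solves (3.3), and $e=\langle\Sigma v,z\rangle=\langle g,(I-T)^{-1}g\rangle$. The inequality is now Theorem 4.4. For the last assertion, restrict the example of Theorem 4.3 to the invariant subspace $C^\perp$, which contains $g$. □

## 5. Conclusion

Under (A1)–(A3), (C1) and (C2), the cyclic and simultaneous projection versions of the method select Lagrange multipliers whenever these exist. The selected multipliers determine the first-order objective errors. Relative to equal-weight averaging, a prescribed order can lose a factor $2m/\pi^2+O(1)$. For affine constraints, the best order reduces the worst loss to a factor of order $\sqrt m$, and no further.

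These comparisons are asymptotic in $n$ and do not describe the early iterations. We have not determined whether the $O(\sqrt m)$ bound holds for all closed convex sets. Condition (C2) also leaves out the step size $\alpha_n=1/n$.
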